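\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\title[Values of the red-and-black game]{Inequalities which characterize the values of the two-person red-and-black game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\f}{\varphi}
\newcommand{\e}{\varepsilon}

\begin{document}

\begin{abstract}
Two players, who together own at most $M$ units of money, repeatedly make simultaneous integer bets, and each tries to ruin the other. The winner of a round is drawn according to an arbitrary function of the two bets. We ask which functions of the fortunes can be the value of such a game, and we answer by functional inequalities: a pair of reversed Sincov inequalities if both fortunes vary, and monotonicity together with a single inequality if their sum is fixed. It follows that the classical gambler's ruin is extremal among all these games, and that under symmetric rules a player with a share $1/n$ of the money cannot secure a chance above $1/n$. We also prove two estimates which are uniform in the rules. A change of $\e$ in the win probabilities changes the value by at most $2\sqrt{M\e}$, and a deadline of $n$ rounds costs a player at most $64M^2/n$. The orders $\sqrt{\e}$ and $1/n$ cannot be improved, already for $M=5$.
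\end{abstract}

\maketitle

\section{Introduction}

In the red-and-black problem of L.E. Dubins and L.J. Savage \cite{DS} a single gambler faces a casino. Versions for two players are due to P. Secchi \cite{Se} and to L. Pontiggia \cite{Po}, in whose models the chance of winning a round depends on the bets. M.-R. Chen and S.-R. Hsiau \cite{CH1,CH2} and M.-R. Chen \cite{Ch} treated wider classes of such rules. W. Fechner \cite{F} admitted an arbitrary function of the two bets; see also W. Fechner and M. S\l{}omian \cite{FS} for more players. These works start from the rules and look for good strategies. Once the rules are arbitrary, one may also ask the inverse question, which we have not found in the literature: \emph{which functions are values of the game?}

\medskip

Let us recall the model of \cite{F}. If the players bet $a$ and $b$, then the first one collects both bets with probability $P(a,b)$, and otherwise the second one does. They continue until one of them has nothing left. Fechner considered the inequality of Sincov type
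\begin{equation}\label{mult}
P(x,a)P(x+a,b)\leq P(x,a+b)
\end{equation}
and, for a nondecreasing $\f=P(\cdot,1)$, the inequality
\begin{equation}\label{I1}
\f(x-y)[1-\f(y)]\leq \f(x)-\f(y),\quad y\leq x.
\end{equation}
They serve there as sufficient conditions for an equilibrium in which the first player is bold (always bets everything) and the second is timid (always bets one unit).

We impose no such conditions and study the value $V_P(x,y)$, that is, the first player's chance of final victory under optimal play from the fortunes $x$ and $y$. Both inequalities reappear, in altered forms, as exact descriptions of what this value can be. A function of two fortunes is a value if and only if the \emph{reverse} of \eqref{mult} holds for each player (Theorem~\ref{two}). If the total is fixed at $M$, then a function $Q$ of the first player's fortune, with $Q(0)=0$ and $Q(M)=1$, is a value if and only if it is nondecreasing and satisfies the following strengthening of \eqref{I1} (Theorem~\ref{one}):
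\begin{equation}\label{cas}
Q(x-y)[1-Q(y)]\leq Q(M-y)[Q(x)-Q(y)],\quad 0\leq y\leq x\leq M.
\end{equation}

The closest earlier result concerns one player. Dubins and Savage \cite[Chapter~4]{DS} characterized the utilities of casinos by their casino inequality, and we borrow their idea of setting a part of one's fortune aside. For two players, conditions similar to the reverse of \eqref{mult} were imposed on the rules in \cite{Ch,FS} in order to make bold play an equilibrium. The point of Theorem~\ref{two} is that the value satisfies them whatever the rules are.

\medskip

We then ask how the value depends on the rules and on the time available. Our game is a concurrent reachability game, and this class behaves badly in both respects. The value can be discontinuous in the transition probabilities; accordingly, the estimates of E. Solan \cite{So} and K. Chatterjee \cite{Cha} involve ratios of these probabilities or the least positive one. Moreover, K.A. Hansen, R. Ibsen-Jensen and P.B. Miltersen \cite{HIM} showed that a player may need a number of rounds doubly exponential in the number of states to come near the value. Neither phenomenon occurs in red-and-black. For all rules, a perturbation of size $\e$ moves the value by at most $2\sqrt{M\e}$ (Theorem~\ref{stab}), and $n$ rounds suffice to come within $64M^2/n$ of it (Theorem~\ref{time}).

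\medskip

Section 2 contains the model and the two characterizations. In Section 3 we draw consequences from the inequalities, including an extremal property of the classical gambler's ruin. The two estimates are proved in Section 4. Section 5 gives examples and explains in what sense the estimates are sharp.

\medskip

We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $t^+=\max\{t,0\}$. Inequalities between functions are meant pointwise.

\section{The game}

Fix an integer $M\geq2$ and put
\[
S=\{0,\dots,M\},\qquad D=\{(a,b)\in\N_0^2: 1\leq a+b\leq M\}.
\]
A \emph{win probability function} is any map $P\colon D\to[0,1]$ with $P(a,0)=1$ and $P(0,b)=0$. Exchanging the players replaces $P$ by the win probability function
\[
P^*(a,b)=1-P(b,a).
\]

Let $(x,y)\in D$ and $m=x+y$. In the game $\Gamma_P(x,y)$ player I starts with $X_0=x$. While $0<X_n<m$, the players simultaneously choose bets $a\in\{1,\dots,X_n\}$ and $b\in\{1,\dots,m-X_n\}$, and
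\[
X_{n+1}=\begin{cases}X_n+b&\text{with probability }P(a,b),\\
X_n-a&\text{with probability }1-P(a,b).\end{cases}
\]
Player I wins if $m$ is reached, player II wins if $0$ is reached, and nobody wins an infinite play. Each player maximizes his probability of winning. Strategies may be randomized and may depend on the past.

For $u\colon\{0,\dots,m\}\to\R$ and $0<x<m$ let $T_Pu(x)$, or simply $Tu(x)$, be the value in mixed strategies of the matrix game
\begin{equation}\label{matrix}
\Big(P(a,b)u(x+b)+[1-P(a,b)]u(x-a)\Big)_{1\leq a\leq x,\ 1\leq b\leq m-x},
\end{equation}
in which the maximizer chooses the row $a$. Put $Tu(0)=u(0)$ and $Tu(m)=u(m)$. The operator $T$ is continuous, preserves order and commutes with the addition of constants.

If $0<z\leq x<m$, then every row available at $z$ is available at $x$, and every column available at $x$ is available at $z$. Hence, for $c\in\R$,
\begin{equation}\label{shift}
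\begin{gathered}
\text{if }w(x+j)\geq u(z+j)+c\text{ for }-z\leq j\leq m-x,\\
\text{then }Tw(x)\geq Tu(z)+c,
\end{gathered}
\end{equation}
and a mixed bet of player I which is optimal for $u$ at $z$ secures this amount.

We first check that the game has a value. The argument is in the spirit of the martingale treatment of games of survival by J. Milnor and L.S. Shapley \cite{MS}. We include it because here the available actions depend on the fortunes.

\begin{prop}\label{val}
Assume that $P$ is a win probability function and $1\leq m\leq M$. There is exactly one function $Q\colon\{0,\dots,m\}\to[0,1]$ such that
\begin{equation}\label{fix}
Q(0)=0,\quad Q(m)=1,\quad TQ=Q.
\end{equation}
It is nondecreasing and has the following properties.
\begin{enumerate}
\item[(a)] In $\Gamma_P(x,m-x)$ player I has a strategy which wins with probability at least $Q(x)$ against every strategy of the opponent. Player II has one which likewise wins with probability at least $1-Q(x)$.
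\item[(b)] If $u\leq1$, $u(0)\leq0$, and $Tu(x)\geq u(x)$ whenever $0<x<m$ and $u(x)>0$, then $u\leq Q$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\underline u$ and $\overline u$ be the indicators of $\{m\}$ and $\{1,\dots,m\}$. The sequence $T^n\underline u$ increases and $T^n\overline u$ decreases. By \eqref{shift} all their terms are nondecreasing functions. So both limits are nondecreasing solutions of \eqref{fix}.

Let $Q$ be any nondecreasing solution. For $x<m$ with $Q(x)>0$ let $z\geq1$ be the least point with $Q(z)=Q(x)$. Let player I use at $x$ a mixed bet $\mu$ which is optimal for $Q$ at $z$. By \eqref{shift}, the process $Q(X_n)$ is then a submartingale. Moreover,
\[
\sum_a\mu(a)P(a,b)>0,\quad 1\leq b\leq m-z,
\]
since otherwise $\mu$ would yield at most $Q(z-1)<Q(z)$ against $b$ at $z$. Thus, outside the set $Z=\{m\}\cup\{Q=0\}$, player I wins each round with conditional probability at least some $\delta>0$. A run of at most $m$ won rounds ends the game, so $Z$ is reached almost surely. By optional stopping, $m$ is reached with probability at least $Q(X_0)$.

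The function $y\mapsto1-Q(m-y)$ solves \eqref{fix} for $P^*$, so the same argument applies to player II. This proves (a) for every nondecreasing solution. Consequently any two such solutions satisfy $Q+(1-Q')\leq1$, and by symmetry they coincide. An arbitrary solution with values in $[0,1]$ lies between $T^n\underline u$ and $T^n\overline u$, which gives uniqueness.

In (b) we have $u^+\leq T(u^+)$ and $u^+\leq\overline u$. Hence $u^+\leq T^n\overline u$ for all $n$, and it remains to pass to the limit.
\end{proof}

We put $V_P(x,m-x)=Q(x)$, call $V_P\colon D\to[0,1]$ the \emph{value}, and call strategies as in (a) \emph{optimal}. A pair of optimal strategies is a Nash equilibrium, and every Nash equilibrium has the payoffs $V_P$ and $1-V_P$. Clearly $V_{P^*}=(V_P)^*$. Note that $V_P$ is itself a win probability function, so it can be used as the rule of a new game.

\begin{thm}\label{two}
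Assume that $V$ is a win probability function. The following conditions are equivalent.
\begin{enumerate}
\item[(i)] $V=V_P$ for some win probability function $P$.
\item[(ii)] Both $F=V$ and $F=V^*$ satisfy
\begin{equation}\label{rev}
F(x,a+b)\leq F(x,a)F(x+a,b),\quad x,a,b\in\N,\ x+a+b\leq M.
\end{equation}
\item[(iii)] $V_V=V$.
\end{enumerate}
If they hold, then $V$ is nondecreasing in the first variable and nonincreasing in the second, and bold play is optimal for both players in every game $\Gamma_V(x,y)$.
\end{thm}

\begin{proof}
Assume (i) and consider $\Gamma_P(x,a+b)$. Let player II set $b$ units aside and follow an optimal strategy for $\Gamma_P(x,a)$ until the fortune of player I equals $0$ or $x+a$. During this time player I has the same options as in $\Gamma_P(x,a)$. His fortune cannot jump over $x+a$, and it reaches $x+a$ with probability at most $V(x,a)$. If it does, let player II switch to an optimal strategy for $\Gamma_P(x+a,b)$. Then player I wins with probability at most $V(x,a)V(x+a,b)$. This is \eqref{rev} for $V$. Applying it to $P^*$ we get \eqref{rev} for $V^*$.

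Assume (ii), and note that \eqref{rev} is an equality for $a=0$ or $b=0$. Fix $m\leq M$ and put $Q(x)=V(x,m-x)$. Let $0<x<m$ and $y=m-x$, and consider the matrix \eqref{matrix} with $P=V$ and $u=Q$. The entries of the row $a=x$ are
\[
V(x,b)V(x+b,y-b)\geq V(x,y),
\]
and those of the column $b=y$ are
\[
1-V^*(y,a)V^*(y+a,x-a)\leq1-V^*(y,x)=V(x,y).
\]
So $(x,y)$ is a saddle point and $T_VQ=Q$. Proposition~\ref{val} gives (iii), and (iii) obviously implies (i).

If one player is bold, then the game lasts at most $m$ rounds, so the saddle point property shows that bold play is optimal. Finally, \eqref{rev} implies that $V$ and $V^*$ are nonincreasing in the second variable.
\end{proof}

In particular, the map $P\mapsto V_P$ is idempotent. If every round is replaced by a whole game, played optimally with the two bets as fortunes, then the value does not change.

Usually the total amount of money is fixed, and one sees only the restriction of $V_P$ to the line $x+y=M$. The remaining values of $V_P$ can be eliminated from \eqref{rev}.

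\begin{thm}\label{one}
Assume that $Q\colon S\to[0,1]$ satisfies $Q(0)=0$ and $Q(M)=1$. There exists a win probability function $P$ with
\[
Q(x)=V_P(x,M-x),\quad x\in S,
\]
if and only if $Q$ is a nondecreasing solution of \eqref{cas}. In this case $P$ can be chosen nondecreasing in the first variable, nonincreasing in the second, and such that bold play is optimal for both players.
\end{thm}

\begin{proof}
Suppose that $P$ exists. Then $Q$ is nondecreasing. If $y=0$, $y=x$ or $x=M$, then \eqref{cas} is an equality. Otherwise put $a=x-y$ and $b=M-x$, so that $a+b+y=M$. Inequality \eqref{rev} for $V_P$ and the triple $(a,b,y)$ reads
\[
Q(x-y)\leq V_P(a,b)\,Q(M-y).
\]
For $(V_P)^*$ and the triple $(b,a,y)$ it reads $1-Q(x)\leq[1-V_P(a,b)][1-Q(y)]$, that is,
\[
V_P(a,b)[1-Q(y)]\leq Q(x)-Q(y).
\]
The two displayed inequalities give \eqref{cas}.

Conversely, let $Q$ be a nondecreasing solution of \eqref{cas}. For $(a,b)\in D\cap\N^2$ define
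\[
P(a,b)=\frac{Q(a)}{Q(a+b)},
\]
with $0/0=0$. Consider \eqref{matrix} with $m=M$ and $u=Q$. Every entry of the row $a=x$ equals $Q(x)$. With $y=x-a$, the entries of the column $b=M-x$ are
\[
Q(y)+\frac{Q(x-y)}{Q(M-y)}[1-Q(y)].
\]
They do not exceed $Q(x)$, by \eqref{cas} if $Q(M-y)>0$ and by monotonicity otherwise. Thus $TQ=Q$, and $Q$ is the value by Proposition~\ref{val}. For the last assertion replace $P$ by $V_P$ and use Theorem~\ref{two}.
\end{proof}

\section{Inequalities}

Since $Q(M-y)\leq1$, every value with a fixed total solves \eqref{I1}. There is a converse, which gives Fechner's inequality a direct meaning: it describes the possible chances of a player against a sufficiently rich opponent.

\begin{cor}
Assume that $N\in\N$ and that $\f\colon\{0,\dots,N\}\to[0,1]$ is nondecreasing with $\f(0)=0$. Then $\f$ solves \eqref{I1} if and only if there are $M>N$ and a win probability function $P$ such that $\f(x)=V_P(x,M-x)$ for $0\leq x\leq N$.
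\end{cor}

\begin{proof}
The ``if'' part was just observed. Let $\f$ solve \eqref{I1}. Take $M=2N+1$ and extend $\f$ to $Q\colon S\to[0,1]$ by the value $1$. For $y>N$ both sides of \eqref{cas} vanish. For $y\leq N$ we have $Q(M-y)=1$, so \eqref{cas} is \eqref{I1} if $x\leq N$, and it follows from $Q\leq1$ if $x>N$. Now apply Theorem~\ref{one}.
\end{proof}

Next we compare arbitrary rules with the tossing of a coin. Suppose that $P(a,b)=p\in(0,1)$ for all positive bets. Then $(1,1)$ is a saddle point of \eqref{matrix} for every nondecreasing $u$, so the value is given by the classical gambler's ruin formula. With $\rho=(1-p)/p$ and
\[
g_n(\rho)=\frac1{1+\rho+\dots+\rho^{n-1}},
\]
the chance of winning with one unit against $n-1$ units is $g_n(\rho)$ for player I and $g_n(1/\rho)$ for player II. It turns out that no rules can raise one of these two chances without lowering the other.

\begin{thm}\label{ruin}
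Assume that $P$ is a win probability function, $k,n\in\N$, $kn\leq M$ and $\rho>0$. Then
\[
V_P(k,(n-1)k)\geq g_n(\rho)\quad\text{implies}\quad 1-V_P((n-1)k,k)\leq g_n(1/\rho).
\]
\end{thm}

\begin{proof}
For $1\leq j\leq n$ put $r_j=V_P(k,(j-1)k)$ and $s_j=1-V_P((j-1)k,k)$. Inequality \eqref{rev} for the triple $(k,(j-2)k,k)$ gives
\[
r_j\leq r_{j-1}(1-s_j),\qquad s_j\leq s_{j-1}(1-r_j),\qquad j\geq2.
\]
The positive numbers $\alpha_j=g_j(\rho)$ and $\beta_j=g_j(1/\rho)=\rho^{j-1}\alpha_j$ satisfy
\[
\alpha_j=\alpha_{j-1}(1-\beta_j),\qquad\beta_j=\beta_{j-1}(1-\alpha_j),\qquad j\geq2.
\]
Suppose that $r_j\geq\alpha_j$ and $s_j>\beta_j$ for some $j\geq2$. Then
\begin{align*}
r_{j-1}(1-\beta_j)&\geq r_j\geq\alpha_{j-1}(1-\beta_j),\\
s_{j-1}(1-\alpha_j)&\geq s_j>\beta_{j-1}(1-\alpha_j),
\end{align*}
so $r_{j-1}\geq\alpha_{j-1}$ and $s_{j-1}>\beta_{j-1}$. If the assertion failed, we could descend from $j=n$ to $j=1$ and obtain $s_1>\beta_1$. But $s_1=\beta_1=1$.
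\end{proof}

This determines how far rules which treat the players alike can protect the poorer one.

\begin{cor}
Assume that $x,y\in\N$ and $x+y\leq M$. The maximum of $V_P(x,y)$ over all win probability functions with $P=P^*$ equals $1/(1+\lfloor y/x\rfloor)$.
\end{cor}

\begin{proof}
Put $n=1+\lfloor y/x\rfloor$. If $P=P^*$, then the two probabilities in Theorem~\ref{ruin} are equal. Taking $k=x$ and $\rho=1$ we see that they cannot exceed $1/n$. Hence $V_P(x,y)\leq V_P(x,(n-1)x)\leq1/n$.

To attain the bound, define for positive bets
\[
P(a,b)=\frac{\lfloor a/x\rfloor}{\lfloor a/x\rfloor+\lfloor b/x\rfloor},
\]
with $0/0=1/2$. Let player I bet $x$ for as long as he can. Against a bet $b$ with $\lfloor b/x\rfloor=j$, the number $\lfloor X_i/x\rfloor$ grows by at least $j$ with probability $1/(1+j)$, and otherwise falls by $1$. So it is a submartingale starting from $1$. Each round is won with probability at least $1/M$, so almost surely player I either wins the game, and then this number equals $n$, or the number drops to $0$. By optional stopping he wins with probability at least $1/n$.
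\end{proof}

\section{Estimates}

In this section $m\leq M$ is fixed and $Q(x)=V_P(x,m-x)$. The obstacle to uniform estimates is that the increments of $Q$ may be arbitrarily small, and the play can linger where $Q$ is almost flat. We remove the flat parts by a sup-convolution, a standard regularization in the theory of viscosity solutions. In terms of the game, player I may set money aside and is paid $\kappa$ for each unit.

\begin{prop}\label{reg}
Assume that $\kappa>0$ and put
\[
w(x)=\max_{0\leq z\leq x}\big[Q(z)-\kappa(m-x+z)\big],\quad 0\leq x\leq m.
\]
Then
\begin{enumerate}
\item[(a)] $Q-\kappa m\leq w\leq Q$;
\item[(b)] $w(x+1)\geq w(x)+\kappa$ for $0\leq x<m$;
\item[(c)] $T_Pw(x)\geq w(x)$ whenever $0<x<m$ and $w(x)>0$.
\end{enumerate}
\end{prop}

\begin{proof}
The choice $z=x$ gives the lower bound in (a), and the monotonicity of $Q$ gives the upper one. For (b), use at $x+1$ a point $z$ which is a maximizer at $x$. In (c) a maximizer $z$ is positive, because $Q(0)=0$. With $c=-\kappa(m-x+z)$, the definition of $w$ yields $w(x+j)\geq Q(z+j)+c$ for $-z\leq j\leq m-x$. By \eqref{shift}, $T_Pw(x)\geq T_PQ(z)+c=w(x)$.
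\end{proof}

The next proof uses a special feature of red-and-black: a player's gain depends only on the opponent's bet, and his loss only on his own. Because of this, a fractional linear transformation of $w$ creates a margin in every entry of \eqref{matrix}, once the rows and columns are rescaled.

\begin{thm}\label{stab}
Assume that $P$ and $P'$ are win probability functions with $|P-P'|\leq\e$ on $D$. Then
\[
|V_P(x,y)-V_{P'}(x,y)|\leq2\sqrt{(x+y)\e},\quad(x,y)\in D.
\]
\end{thm}

\begin{proof}
Put $Q'(x)=V_{P'}(x,m-x)$ and $\lambda=2\sqrt{m\e}$. By symmetry it suffices to show that $Q'\geq Q-\lambda$, and we may assume that $0<\lambda<1$. Take $w$ from Proposition~\ref{reg} with $\kappa=\lambda/(2m)$, so that $2\e/\kappa=\lambda$. Define
\[
\psi(t)=\frac{(1-\lambda)t}{1-\lambda t},\quad t\leq1,
\]
and $u=\psi\circ w$. We have $\psi(0)=0$, $\psi(1)=1$ and
\begin{equation}\label{mob}
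\psi(s)-\psi(t)=\frac{(1-\lambda)(s-t)}{(1-\lambda s)(1-\lambda t)}.
\end{equation}
Thus $\psi$ is increasing, $u\leq1$ and $u(0)\leq0$.

Fix $0<x<m$ with $u(x)>0$, so that $t=w(x)>0$. We claim that $T_{P'}u(x)\geq u(x)$. For admissible bets $a$, $b$ put
\[
G_b=w(x+b)-w(x),\qquad L_a=w(x)-w(x-a),
\]
and define $G'_b$, $L'_a$ in the same way from $u$. All four numbers are positive, and $G_b,L_a\geq\kappa$. From \eqref{mob} we get
\[
\frac1{G'_b}=c\Big(\frac1{G_b}-\theta\Big),\qquad
\frac1{L'_a}=c\Big(\frac1{L_a}+\theta\Big),
\]
where $c=(1-\lambda t)^2/(1-\lambda)>0$ and
\[
\theta=\frac{\lambda}{1-\lambda t}\geq\lambda=\frac{2\e}{\kappa}\geq\e\Big(\frac1{L_a}+\frac1{G_b}\Big).
\]
Therefore, writing $p=P(a,b)$ and $p'=P'(a,b)\geq p-\e$,
\begin{equation}\label{entry}
\begin{split}
\frac{p'G'_b-(1-p')L'_a}{L'_aG'_b}
&=c\Big(\frac{p'}{L_a}-\frac{1-p'}{G_b}+\theta\Big)\\
&\geq c\Big(\frac{p}{L_a}-\frac{1-p}{G_b}\Big)
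=c\,\frac{pG_b-(1-p)L_a}{L_aG_b}.
\end{split}
\end{equation}
By Proposition~\ref{reg}(c) there is a mixed bet $\mu$ such that
\[
\sum_a\mu(a)\big(P(a,b)G_b-[1-P(a,b)]L_a\big)\geq0\quad\text{for all }b.
\]
Let $\mu'$ be the mixed bet with $\mu'(a)$ proportional to $\mu(a)L_a/L'_a$. Multiplying \eqref{entry} by $\mu(a)L_a$ and summing over $a$ we obtain
\[
\sum_a\mu'(a)\big(P'(a,b)G'_b-[1-P'(a,b)]L'_a\big)\geq0\quad\text{for all }b.
\]
This proves the claim.

Propositions \ref{val}(b) and \ref{reg}(a) now give $Q'\geq u\geq\psi(Q-\lambda/2)$. Fix any $x$ and put $s=Q(x)-\lambda/2$. If $s\leq0$, then $Q'(x)\geq0\geq Q(x)-\lambda$. If $s>0$, then from $\lambda\leq2(1-s)$ we get $1-\lambda s\geq1-2s(1-s)\geq1/2$. Hence
\[
Q'(x)\geq\psi(s)=s-\frac{\lambda s(1-s)}{1-\lambda s}\geq s-\frac\lambda2=Q(x)-\lambda.\qedhere
\]
\end{proof}

We turn to games with a deadline. Put $Q_n=T^n\underline u$, where $\underline u$ is again the indicator of $\{m\}$. By backward induction, $Q_n(x)$ is the greatest probability of winning within $n$ rounds which player I can secure from the fortune $x$.

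\begin{thm}\label{time}
Assume that $P$ is a win probability function, $(x,y)\in D$ and $n\in\N$. Then player I has a strategy in $\Gamma_P(x,y)$ which, against every strategy of player II, wins within $n$ rounds with probability at least
\[
V_P(x,y)-\frac{64(x+y)^2}{n}.
\]
The same holds for player II with $1-V_P(x,y)$ in place of $V_P(x,y)$.
\end{thm}

\begin{proof}
It suffices to prove that $Q-Q_n\leq64m^2/n$, since the second assertion follows on passing to $P^*$. Let $\kappa>0$ and take $w$ from Proposition~\ref{reg}. Put $K=\{k:0<k<m,\ w(k)>0\}$,
\[
g(s)=s-\kappa m+\kappa\sum_{k\in K}\big(s-w(k)\big)^+,
\]
and $u=g\circ w$. For $s\leq1$ the sum lies between $0$ and $m$, so
\begin{equation}\label{sand}
Q-2\kappa m\leq u\leq w\leq Q.
\end{equation}

Let $0<x<m$ and $u(x)>0$. Then $x\in K$. Put $t=w(x)$. Since $(s-t)^+-\frac12|s-t|=\frac12(s-t)$, the function $s\mapsto g(s)-\frac\kappa2|s-t|$ is convex and increasing. Thus for some $\gamma\geq0$
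\[
g(s)\geq g(t)+\gamma(s-t)+\frac\kappa2|s-t|,\quad s\in\R.
\]
Every round changes the fortune, and $|w(x')-t|\geq\kappa$ for $x'\neq x$. Consequently
\begin{equation}\label{strict}
Tu(x)\geq u(x)+\gamma[Tw(x)-w(x)]+\frac{\kappa^2}2\geq u(x)+\frac{\kappa^2}2.
\end{equation}
It follows that for every $d\geq0$ and $i\in\N_0$
\begin{equation}\label{step}
Q_i\geq u-d\quad\text{implies}\quad Q_{i+1}\geq u-(d-\kappa^2/2)^+.
\end{equation}
Indeed, where $0<x<m$ and $u(x)>0$ we use \eqref{strict}, and at all other points $Q_{i+1}(x)\geq u(x)$ holds trivially.

Suppose that $Q-Q_i\leq2^{-j}$ and choose $\kappa=2^{-j}/(4m)$. By \eqref{sand} we have $Q_i\geq u-2^{-j}$. After $l=2^{1-j}/\kappa^2=32m^22^j$ applications of \eqref{step} we obtain
\[
Q_{i+l}\geq u\geq Q-2^{-j-1}.
\]
Since $Q-Q_0\leq1$ and $Q_n$ increases with $n$, induction gives $Q-Q_n\leq2^{-j}$ whenever $n\geq32m^2(2^j-1)$. Given $n$, take the largest such $j\in\N_0$. Then $n<64m^22^j$, so $2^{-j}<64m^2/n$.
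\end{proof}

In particular, $\lceil64M^2/\delta\rceil$ iterations of $T$ compute the value to within $\delta$, whatever the rules are.

\section{Examples and final remarks}

We begin with a large family of solutions of \eqref{cas}.

\begin{ex}
Suppose that $Q(0)=0$, $Q(M)=1$, the increments $d_i=Q(i)-Q(i-1)$ are positive, and $d_{i+1}/d_i$ is nonincreasing. Subtracting $Q(x-y)[Q(x)-Q(y)]$ from both sides of \eqref{cas} we bring it to the form
\[
\sum_{i=1}^{x-y}\ \sum_{j=x-y+1}^{M-y}\big(d_id_{j+y}-d_jd_{i+y}\big)\leq0,
\]
and here every term is nonpositive. So the distribution function of every log-concave distribution with support $\{1,\dots,M\}$ is a value.

On the other hand, let $0<r<1$ and $M\geq3$. The increasing function $Q(x)=x^r/(x^r+(M-x)^r)$ is not a value under any rules. Indeed, $Q(1)=1-Q(M-1)>1/M$, contrary to Theorem~\ref{ruin}.
\end{ex}

By Theorems \ref{stab} and \ref{time}, perturbations much smaller than $1/M$ and deadlines much longer than $M^2$ have little effect. The fair coin shows that neither scale can be improved.

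\begin{ex}\label{coin}
Let $M\geq4$ be even, and let $P=1/2$ and $P'=1/2+1/M$ for all positive bets. Then $V_P(M/2,M/2)=1/2$. With $\rho=(M-2)/(M+2)\leq e^{-4/M}$ we have
\[
V_{P'}(M/2,M/2)=\frac1{1+\rho^{M/2}}\geq\frac1{1+e^{-2}}>0.88.
\]
Further, under $P$ and with $m=M$, the number $Q_n(M/2)$ is at most the probability that a simple random walk rises by $M/2$ within $n$ steps. By Kolmogorov's inequality it is at most $4n/M^2$. So a deadline $n\leq M^2/16$ costs player I at least $1/4$.
\end{ex}

For the coin the dependence on $p$ is smooth and the cost of a deadline decays exponentially. One might expect bounds of this kind to hold uniformly in the rules, at least for a fixed $M$. They do not.

\begin{ex}\label{five}
Let $m=M=5$ and $s,t\in(0,1/2]$. Define $P_{s,t}(a,b)$ by the table
\[
\begin{array}{c|cccc}
 &b=1&b=2&b=3&b=4\\ \hline
a=1&1/2&t&t&0\\
a=2&1-s&1/2&1/2&\\
a=3&1-s&1/2&&\\
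a=4&1&&&
\end{array}
\]
This function is monotone in each variable. For $0\leq\alpha\leq\beta\leq1$ let $\langle\alpha,\beta\rangle$ denote the function on $S$ with the consecutive values $0,0,\alpha,\beta,1,1$. For this function the matrices \eqref{matrix} at $x=1$ and $x=4$ have the values $0$ and $1$, and those at $x=2$ and $x=3$ are
\[
\begin{pmatrix}\beta/2&t&t\\(1-s)\beta&1/2&1/2\end{pmatrix},\qquad
\begin{pmatrix}(1+\alpha)/2&t+(1-t)\alpha\\1-s&1/2\\1-s&1/2\end{pmatrix}.
\]
The second row of the first matrix and the second column of the second one are dominant. Hence
\begin{equation}\label{Tex}
T\langle\alpha,\beta\rangle=\big\langle\min\{(1-s)\beta,\tfrac12\},\ \max\{t+(1-t)\alpha,\tfrac12\}\big\rangle.
\end{equation}
By Proposition~\ref{val}, the value for $s=t$ is $Q=\langle\alpha_0,\beta_0\rangle$, where
\[
\alpha_0=\frac{1-t}{2-t},\qquad\beta_0=\frac1{2-t}.
\]
Put $h=\beta_0-1/2=t/(4-2t)$, and note that $t/4\leq h\leq\alpha_0$.

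If $t\leq1/3$ and $s=t/(1-t)$, then \eqref{Tex} shows that the value is $\langle(1-s)/2,1/2\rangle$. The rules $P_{s,t}$ and $P_{t,t}$ differ by $\e=t^2/(1-t)\leq3t^2/2$, while their values at $x=3$ differ by
\[
h\geq t/4\geq\sqrt{\e}/5.
\]
Every $\e\in(0,1/6]$ arises in this way, so the exponent $1/2$ in Theorem~\ref{stab} is the best possible.

Now fix $n\in\N$ and take $s=t=1/(2n)$. Put
\[
v_k=\big\langle\alpha_0-(1-t)^kh,\ \beta_0-(1-t)^kh\big\rangle,\quad k\in\N_0.
\]
By \eqref{Tex} we have $Tv_k=v_{k+1}$. Since $Q_0\leq v_0$, we get $Q_n\leq v_n$ and
\[
Q(3)-Q_n(3)\geq(1-t)^nh\geq\frac1{16n}.
\]
So the rate $1/n$ in Theorem~\ref{time} is the best possible among bounds uniform in $P$.
\end{ex}

Examples \ref{coin} and \ref{five} show that, up to constants, Theorem~\ref{stab} gives the best nontrivial bound depending only on $M\e$, and Theorem~\ref{time} the best one depending only on $M^2/n$. We have not determined the exact order of the worst case as a function of $M$ and $\e$, or of $M$ and $n$, separately. We also do not know which solutions of \eqref{cas} are values for rules of the special form $P(a,b)=f(a/(a+b))$ considered in \cite{CH1}.

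\end{document}
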